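# Lower Bounds on the Noising Time of Constrained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained diffusion models noise data towards the uniform distribution on a domain and generate samples by reversing this process. Fishman et al. (2023a) proved that their log-barrier process converges, and asked for a faster one. We establish limits on what can be gained when the prior is uniform and the score and simulation are exact. (i) On their polytope of closed protein chains, with a large number $N$ of equal links, the log-barrier model needs a time horizon of order $N\log(1/\varepsilon)$ to reach a small error $\varepsilon$ on some data within a factor two of uniform. (ii) Every barrier that is a sum of convex functions of the slacks, and whose unit ellipsoids lie in the domain, has relaxation time $\Omega(N^{1/3})$ on this polytope, and $\Omega(d)$ on an explicit polytope with $2d$ facets in $\mathbb R^d$. (iii) Over polytopes with $m$ constraints, repetitions allowed, and starting points of relative depth $e^{-L}\le 1/\log(3d)$, the worst log-barrier noising time at fixed accuracy lies between $2(m-d)L$ and $2mL$, up to $O(m\sqrt L)$. The last upper bound extends to every convex barrier of parameter $m$ and has no factor of the dimension.

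## 1 Introduction

A diffusion model runs a forward process for a time $T$, replaces the resulting law by a fixed prior, and runs the process backwards. For the Ornstein–Uhlenbeck process this replacement is cheap, since a horizon logarithmic in the dimension and in the scale of the data is enough. Fishman et al. (2023a) extended the construction to domains defined by inequalities. Their prior is uniform, and their forward process is either a Langevin dynamics in the metric of a logarithmic barrier or a reflected Brownian motion. They prove convergence of the barrier process without a rate, remark that a rate should be available, and single out the design of a faster barrier process as an open direction.

In this work we study how good such a rate can be, and how much a different barrier can help. The first obstruction comes from their own application. On the polytope of closed chains with $N$ links, the overall size of the chain relaxes in time of order $N$, which is the slowest order possible for that number of constraints. A model with a much shorter horizon has a constant error on some nearly uniform data, even with a perfect score.

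One might try replacing the logarithm by another convex function, chosen separately for each constraint. Under the usual normalisation that unit ellipsoids stay in the domain, we show that the relaxation time remains at least of order $N^{1/3}$. On a second polytope, no such choice improves on the logarithm by more than a constant factor.

Finally, data may be singular or close to the boundary, and a spectral gap alone then gives a horizon with an extra factor of the dimension. We prove a lower bound for such data and a general upper bound without this factor. Their leading constants agree when $m/d\to\infty$.

## 2 Background

**Barriers.** Let $\mathcal M\subset\mathbb R^d$ be bounded, open and convex, with uniform distribution $\pi$. A *barrier* is a function $\phi\in C^\infty(\mathcal M)$ that tends to $+\infty$ at $\partial\mathcal M$ and has positive definite Hessian $\mathfrak g$. We write $|h|_x^2=\langle h,\mathfrak g(x)h\rangle$ and $|\nabla f|_*^2=\langle\nabla f,\mathfrak g^{-1}\nabla f\rangle$. Each barrier below satisfies at least one of two assumptions.

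**A1** (parameter $\nu$). For all $x\in\mathcal M$ and $h\in\mathbb R^d$, $\langle\nabla\phi(x),h\rangle^2\le\nu|h|_x^2$.

**A2** (separable and normalised). $\mathcal M=\{x:s_i(x)>0,\ 1\le i\le m\}$ with $s_i$ affine, and $\phi=\sum_i\phi_i(s_i)$ with each $\phi_i$ smooth and convex on $(0,\infty)$. Moreover, for all $i,x,h$,
$$|\langle\nabla s_i,h\rangle|\le s_i(x)\,|h|_x. \tag{1}$$

Condition (1) says that the open unit ellipsoids of the metric lie in $\mathcal M$. It holds for every standard self-concordant barrier (Nesterov & Nemirovskii, 1994). Some normalisation is necessary, because multiplying $\phi$ by a constant only rescales time. The *log-barrier* $-\sum_i\log s_i$ satisfies A2, and also A1 with $\nu=m$.

**Forward processes.** The barrier process is
$$\mathrm d\mathbf X_t=\tfrac12\operatorname{div}(\mathfrak g^{-1})(\mathbf X_t)\,\mathrm dt+\mathfrak g(\mathbf X_t)^{-1/2}\,\mathrm d\mathbf B_t .$$
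Its semigroup $P_t$ is symmetric in $L^2(\pi)$. Its generator, energy and relaxation time are
$$\mathcal Lf=\tfrac12\operatorname{div}(\mathfrak g^{-1}\nabla f),\qquad \mathcal E(f)=\tfrac12\pi(|\nabla f|_*^2),\qquad t_{\rm rel}=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}.$$
The reflected Brownian motion has the same energy with the Euclidean norm.

**The ideal model.** All densities are taken with respect to $\pi$. Let $\mathbf X_0$ have density $p_0$, so that $\mathbf X_t$ has density $p_t=P_tp_0$. With an exact score and exact simulation, the model draws $y\sim\pi$ and returns a sample of $\mathbf X_0$ given $\mathbf X_T=y$. Its output density and its error are
$$q_T=p_0\,P_T(1/p_T),\qquad \operatorname{err}_T(p_0)=\tfrac12\pi(|q_T-p_0|).$$
We call $p_0$ *balanced* if $1/2\le p_0\le3/2$. By data processing, $\operatorname{err}_T(p_0)$ is at most the total variation distance between the law of $\mathbf X_T$ and $\pi$. The following converse holds for both forward processes and is proved in Appendix A.

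**Lemma 2.1.** *(a) Let $f:\mathcal M\to[0,1]$ be locally Lipschitz, non-constant and of finite energy. Then $p_0=1+(f-\pi(f))/2$ is balanced, and*
$$\operatorname{err}_T(p_0)\ge\tfrac1{12}\operatorname{Var}_\pi(f)\exp\big(-2T\mathcal E(f)/\operatorname{Var}_\pi f\big).$$
*(b) For any probability density $\mu$, $\operatorname{err}_T((1+\mu)/2)\ge\frac12\|\mu P_T-\pi\|_{\rm TV}^2$.*

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and "large" means larger than a universal constant.

## 3 Noising Times on Constrained Domains

We give lower bounds in Sections 3.1 to 3.3, and the corresponding upper bounds in Section 3.4.

### 3.1 Protein loops

Consider a closed chain of $N$ unit links in $\mathbb R^3$, and let $r_j$ be the distance from the anchor to the $j$-th joint. Following Han & Rudolph (2006), Fishman et al. (2023a) parametrise the chain by these distances and by unconstrained dihedral angles. Put
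$$\xi_j=r_{j+1}-r_j,\qquad z_j=r_j+r_{j+1}-1 .$$
The distances $(r_2,\dots,r_{N-2})$ range over
$$\mathcal M_N=\{0<r_2<2,\quad 0<r_{N-2}<2,\quad |\xi_j|<1\text{ and }z_j>0\text{ for }2\le j\le N-3\}.$$
Here $d=N-3$ and $m=3N-8$. No constraint is repeated, and each involves at most two coordinates.

**Theorem 3.1.** *For large $N$ there is a balanced density $p_0$ on $\mathcal M_N$ such that, for all $T\ge0$,*
$$\operatorname{err}_T(p_0)\ge c\,e^{-CT/N}\quad\text{for the log-barrier model},$$
$$\operatorname{err}_T(p_0)\ge c\,e^{-CT/N^2}\quad\text{for the reflected model}.$$

The proof is in Appendix B. The data only favour extended loops over compact ones. In a typical loop most slacks $z_j$ are of order $\sqrt N$, so these constraints are far from active. The log-barrier nevertheless charges each of them for relative changes in its slack, and resizing the loop changes order $N$ of them at once.

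### 3.2 Separable barriers

This mechanism suggests using functions $\phi_i$ that flatten out when the slack is large. The next result limits what this can achieve.

**Theorem 3.2.** *For large $N$, every barrier on $\mathcal M_N$ satisfying A2 has $t_{\rm rel}\ge cN^{1/3}$. Moreover, there is a balanced $p_0$, depending on the barrier, such that for all $T\ge0$*
$$\operatorname{err}_T(p_0)\ge cN^{-5/6}\exp(-CT/N^{1/3}).$$

The proof, in Appendix C.1, considers chains that pass within distance $R$ of the anchor. Keeping the unit ellipsoid feasible there requires either a stiff metric on typical chains, which costs time $N/R^2$, or a stiff metric on chains that approach the anchor, which costs time $R$. The two costs agree at $R=N^{1/3}$.

On another polytope the same class of barriers gains only a constant factor. With $k=d-1$, let
$$\mathcal K_d=\Big\{(y_1,\dots,y_k,u):\ 0<y_i<u\text{ for all }i,\quad \textstyle\sum_iy_i<1,\quad u<2\Big\}.$$
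This polytope has $2d$ facets.

**Theorem 3.3.** *For large $d$, every barrier on $\mathcal K_d$ satisfying A2 has $t_{\rm rel}\ge cd$. Moreover, there is a balanced $p_0$, depending on the barrier, with $\operatorname{err}_T(p_0)\ge cd^{-1/2}e^{-CT/d}$ for all $T\ge0$.*

The proof is in Appendix C.2.

### 3.3 Data close to the boundary

Let $\bar x$ be the centroid of $\mathcal M$. The points of *relative depth* at least $\eta\in(0,1)$ form the set
$$\mathcal M^\eta=\bar x+(1-\eta)(\overline{\mathcal M}-\bar x).$$
For a polytope, this means $s_i(x)\ge\eta s_i(\bar x)$ for all $i$. Since $\pi(\mathcal M^\eta)=(1-\eta)^d$, a typical point has depth of order $1/d$. We write $L=\log(1/\eta)$.

**Proposition 3.4.** *Let $m>d$, $L\ge1$ and $K>0$. Give the simplex $\{x_i>0,\ \sum_ix_i<1\}\subset\mathbb R^d$ the log-barrier in which the last constraint is listed $m-d$ times. Then $t_{\rm rel}\ge8(m-d)$, and there is a density $\mu$ supported in $\mathcal M^\eta$ such that*
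$$\|\mu P_t-\pi\|_{\rm TV}\ge1-e^{-K^2/64}-2e^{-K/4}\qquad\text{for }0\le t\le(m-d)(2L-K\sqrt L).$$

The proof is in Appendix D. Lemma 2.1(b) turns this into a lower bound on the error of the generative model.

### 3.4 Matching upper bounds

**Theorem 3.5.** *Let $\mathcal M$ be any bounded open convex set, with a barrier satisfying A1.*

*(a) $t_{\rm rel}\le8\nu$.*

*(b) If $\eta\le1/\log(3d)$, $x\in\mathcal M^\eta$ and $\tau=t/\nu>2L$, then*
$$\|P_t(x,\cdot)-\pi\|_{\rm TV}\le2200\Big(\frac\tau L\Big)^2\exp\Big(-\frac{(\tau-2L)^2}{8\tau}\Big).$$

Self-concordance is not assumed. The proof, in Appendix E, touches a power of a solution of the heat equation from above by Bregman divergences. At a contact point, the generator is bounded by minus half the logarithm of a Jacobian. The area formula controls this term with no dependence on $d$.

Part (a) gives $\operatorname{err}_T(p_0)\le\frac14e^{-T/(8m)}$ for the log-barrier and all balanced data. Hence, for large $N$ and small $\varepsilon$, the horizon needed on $\mathcal M_N$ to reach error $\varepsilon$ on all balanced data is $\Theta(N\log(1/\varepsilon))$. Likewise, the best relaxation time on $\mathcal K_d$ under A2 is $\Theta(d)$.

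For $L\ge1$ and $\tau=2L+K\sqrt L$, the bound in (b) is at most $2200(2+K)^2e^{-K^2/(16+8K)}$. Combining this with Proposition 3.4 gives the following.

**Corollary 3.6.** *Let $m>d$, $\varepsilon\in(0,1)$, $L\ge1$ and $\eta=e^{-L}\le1/\log(3d)$. Let $T^\star$ be the least time at which the log-barrier process is within $\varepsilon$ of $\pi$ in total variation, for every polytope in $\mathbb R^d$ given by $m$ constraints (repetitions allowed) and every initial law on $\mathcal M^\eta$. Then, with $C_\varepsilon$ depending only on $\varepsilon$,*
$$(m-d)\big(2L-C_\varepsilon\sqrt L\big)\le T^\star\le m\big(2L+C_\varepsilon\sqrt L\big).$$

## 4 Related Work

**Sampling with barriers.** Kannan & Narayanan (2012) showed that the Dikin walk mixes in $O(md)$ steps from a warm start. The underlying bound $t_{\rm rel}=O(m)$ for the log-barrier is known; see also Gu et al. (2026). We prove Theorem 3.5(a) because part (b) needs its precise constant. It is also well known that repeated constraints slow the Dikin walk, which motivates the reweighted walks of Chen et al. (2018). Proposition 3.4 quantifies that effect, while Theorems 3.1 to 3.3 use no repetition. Barriers with one function per constraint are the class described by Fishman et al. (2023b). We know of no earlier lower bound for this whole class.

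**Closed chains.** The uniform law on $\mathcal M_N$ is the law of the distances in a closed equilateral random walk. This follows from Kapovich & Millson (1996) and was developed by Cantarella & Shonkwiler (2016). We rederive the form we need in Appendix B.

**Comparison with Ahn & Chewi (2021).** The barrier process is a mirror Langevin diffusion. Chewi et al. (2020) and Capdeville et al. (2026) obtain convergence of such diffusions from functional inequalities. For concentrated data, a Poincaré inequality costs the logarithm of the initial $\chi^2$ divergence, which is typically at least of order $d$. Sampling algorithms avoid this cost by annealing (Kook & Vempala, 2024; Gu et al., 2026), which changes the process. Ahn & Chewi (2021) instead prove convexity of entropy along Bregman transport. Their bound is linear in the initial transport cost, which can be of order $m/\eta$ here, whereas Theorem 3.5 gives $2m\log(1/\eta)$ to leading order. Our Jacobian inequality is a dual counterpart of their convexity result. The contact argument belongs to the Alexandrov–Bakelman–Pucci method, as used by Cabré (1997), Caffarelli & Gutiérrez (1997) and Savin (2007).

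## 5 Discussion

The worst-case horizon of the log-barrier model is linear in the number of constraints, and closed protein chains already attain this order. Normalised separable barriers cannot improve the worst-case order, and they remain polynomially slow on chains. We do not know whether the exponent $1/3$ is optimal.

Our lower bounds concern the time horizon with the exact score and a uniform prior. They do not count discretisation steps, and they are asymptotic, so they say nothing about the six-link experiment of Fishman et al. (2023a). They leave two natural routes to a faster barrier model. One is to couple the constraints, for instance through leverage scores. The other is to change the prior: the mirror Langevin diffusion with invariant law proportional to $e^{-\phi}$ has a dimension-free spectral gap (Chewi et al., 2020).

---

# Supplementary Material

## Introduction

Appendix A collects the basic properties of the forward process and proves Lemma 2.1. Appendix B treats closed chains, Appendix C separable barriers, and Appendix D the simplex. Appendix E proves the upper bounds and depends only on Appendix A.

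## A The forward process and the ideal model

For $y\in\mathcal M$ define
$$\psi_y(x)=\langle\nabla\phi(x),x-y\rangle-\phi(x)=\sup_{z\in\mathcal M}\{\langle\nabla\phi(x),z-y\rangle-\phi(z)\}.$$
Then
$$\psi_y\ge-\phi(y),\qquad\nabla\psi_y(x)=\mathfrak g(x)(x-y),\qquad\mathcal L\psi_y=d/2. \tag{2}$$
Since $\phi(x)-\phi(y)\le\langle\nabla\phi(x),x-y\rangle$ and $\mathcal M$ is bounded, $|\nabla\phi|\to\infty$ at the boundary. Taking $z$ in a small ball around $y$ shows that $\psi_y\to\infty$ there too. By (2) and Itô's formula, the process never leaves $\mathcal M$.

Under A1 the function $\phi$ has compact sublevel sets and bounded gradient in the norm $|\cdot|_*$. Under A2 the same holds for $-\sum_i\log s_i$. In both cases the metric is complete. We use the following facts about complete weighted manifolds (Grigor'yan, 2009, Chapters 7 and 11):

- $\mathcal L$ is essentially self-adjoint on $C_c^\infty(\mathcal M)$.
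- Every locally Lipschitz $f\in L^2(\pi)$ of finite energy lies in the domain of its Dirichlet form.
- For bounded $f$, $P_tf(x)$ is smooth on $(0,\infty)\times\mathcal M$ and solves $\partial_tP_tf=\mathcal LP_tf$.

*Proof of Lemma 2.1.* In both parts $0<1/p_0\le2$. Testing $q_T-p_0$ against $1/p_0$ gives
$$2\operatorname{err}_T(p_0)\ge\pi\Big(\frac{q_T-p_0}{p_0}\Big)=\pi\Big(\frac1{p_T}\Big)-1=\pi\Big(\frac{(p_T-1)^2}{p_T}\Big).$$
In (a), $p_T\le3/2$, so the right side is at least $\frac16\|P_T(f-\pi(f))\|_2^2$. Jensen's inequality for the spectral measure of $f-\pi(f)$ gives the claim. In (b), Cauchy–Schwarz bounds the right side below by $\pi(|p_T-1|)^2=\|\mu P_T-\pi\|_{\rm TV}^2$. ∎

## B Closed chains

Let $I$ be the set of integers in $[N/4,3N/4]$.

**Lemma B.1.** *For large $N$, the uniform law on $\mathcal M_N$ has the following properties.*

*(a) For $j\in I$, the Lebesgue density of $\xi_j$ lies between $c$ and $C$ on $(-1,1)$. The Lebesgue density of $z_j$ at $z\ge1$ is at most $Cz^2N^{-3/2}$, and $\pi(z_j^2)\le CN$.*

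*(b) Each of the events $\{\max_Iz_j\le4\sqrt N\}$ and $\{\min_Iz_j\ge5\sqrt N\}$ has probability at least $c$.*

*(c) If $0<\rho\le\sqrt N$ and $B\subset I$ is a non-empty set of at most $\rho^2/32$ consecutive integers, then $\pi(\max_Bz_j\le\rho)\ge c\rho^3N^{-3/2}$.*

*Proof.* Let $(S_n)$ be the random walk from $0$ in $\mathbb R^3$ with steps uniform on the unit sphere, and let $k_n(|v|)$ be the density of $S_n$ for $n\ge2$. A coordinate of a step is uniform on $[-1,1]$. So $|S_n|$ is a Markov chain with transition density $r'/(2r)$ on $\{|r'-r|<1<r+r'\}$.

The product of these densities telescopes. Hence $(|S_2|,\dots,|S_b|)$ has density $2^{1-b}r_b$ on the set defined by these inequalities, with $r_1=1$. The slice of this set at $r_b=r$ therefore has volume proportional to $rk_b(r)$. We apply this to the last $N-b$ links of the chain. It shows that the law of $(r_2,\dots,r_b)$ under $\pi$ is that of $(|S_2|,\dots,|S_b|)$ reweighted by $k_{N-b}(|S_b|)/k_N(0)$. For $2\le a\le b\le N-2$ and $F\ge0$ we obtain
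$$\pi\big(F(r_a,\dots,r_b)\big)=\int_{\mathbb R^3}\mathbb E\Big[F(|v+S_0|,\dots,|v+S_{b-a}|)\,\frac{k_a(|v|)\,k_{N-b}(|v+S_{b-a}|)}{k_N(0)}\Big]\mathrm dv. \tag{3}$$

For $b=3$ the slice has length at most $2r$, so $k_3$ is bounded. The local limit theorem (Bhattacharya & Ranga Rao, 1976, Theorem 19.1) then says that $n^{3/2}k_n(\sqrt n|v|)$ converges uniformly in $v$ to the density of $\mathrm N(0,\mathrm{Id}/3)$. Suppose that $a,N-b\ge N/5$. Then $k_{N-b}/k_N(0)\le C$, and the fraction in (3) is at most $CN^{-3/2}$. It is at least $cN^{-3/2}$ when both arguments are at most $6\sqrt N$.

(a) By (3), the density of $(r_j,r_{j+1})$ on $\{|\xi_j|<1,\ z_j>0\}$ is a universal constant times
$$rr'\,k_j(r)\,k_{N-j-1}(r')/k_N(0).$$
This gives the bound on the density of $z_j$. The density of $\xi_j$ is at most $C\int_0^\infty r(r+1)k_j(r)\,\mathrm dr\le C$. Integrating only over $r\in[\sqrt N,2\sqrt N]$ shows that it is at least $c$. Finally, $\pi(z_j^2)\le C\,\mathbb E[(|S_j|+|S_{j+1}|)^2]\le CN$.

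(b) Take $a=\min I$ and $b=\max I+1$. By Doob's inequality, $\max_{n\le b-a}|S_n|\le\sqrt N$ with probability at least $1/3$. Restrict (3) to this event. Then restrict to $|v|\le\sqrt N$ for the first claim, and to $4\sqrt N\le|v|\le5\sqrt N$ for the second.

(c) Take $a=\min B$ and $b=\max B+1$. Now $\max_{n\le b-a}|S_n|\le\rho/4$ with probability at least $1/2$. Restrict (3) to this event and to $|v|\le\rho/4$. ∎

*Proof of Theorem 3.1.* Let $\bar z=|I|^{-1}\sum_{j\in I}z_j$ and $f=\min\{1,(\bar z/\sqrt N-4)_+\}$. Lemma B.1(b) gives $\operatorname{Var}_\pi f\ge\pi(f=0)\,\pi(f=1)\ge c$.

For the log-barrier, $|h|_x^2\ge\sum_{j\in I}\langle\nabla z_j,h\rangle^2/z_j^2$. By Cauchy–Schwarz, $|\nabla\bar z|_*^2\le|I|^{-2}\sum_{j\in I}z_j^2$. Lemma B.1(a) then gives $\mathcal E(f)\le C/N$.

In the Euclidean norm, $|\nabla\bar z|^2\le C/N$, so the energy for the reflected process is at most $C/N^2$. Lemma 2.1(a) gives both claims. ∎

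## C Separable barriers

The second derivatives $\phi_i''$ may oscillate arbitrarily, so we build test functions from them. Suppose that $|h|_x^2\ge\sum_iw_i(\ell_i(x))\langle\nabla\ell_i,h\rangle^2$, with $\ell_i$ affine and $w_i\ge0$. If the $F_i$ are Lipschitz and $F_i'=\lambda_iw_i$ for some functions $\lambda_i$, then Cauchy–Schwarz gives, almost everywhere,
$$\Big|\nabla\sum_iF_i(\ell_i)\Big|_*^2\le\sum_i(\lambda_i^2w_i)(\ell_i). \tag{4}$$

### C.1 Proof of Theorem 3.2

Let $R=N^{1/3}$. By Lemma 2.1(a), it suffices to find a Lipschitz function $f$ with values in $[0,1]$ such that
$$\operatorname{Var}_\pi f\ge cN^{-5/6},\qquad\mathcal E(f)\le\frac CR\operatorname{Var}_\pi f. \tag{5}$$

Let $\alpha_j(\xi_j)$ be the sum of the terms $\phi_i''$ for the two constraints $|\xi_j|<1$, and let $\beta_j(z_j)$ be the term for $z_j>0$. Set
$$A_j=\int_{-1/2}^{1/2}\alpha_j,\qquad W(a,b)=\sum_{j\in I}\int_a^b\beta_j .$$

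**Step 1: a random chain that approaches the anchor.** Choose independently

- an integer $J$, uniform subject to $|J-N/2|\le N/10$;
- a height $H$, uniform on $[\sqrt N,2\sqrt N]$;
- perturbations $\zeta_2,\dots,\zeta_{N-2}$, uniform on $[0,1/4]$.

Put $V_j=R+|j-J|/4$ and
$$b_j=\min\Big\{V_j,\ H,\ 1+\frac{j-1}4,\ 1+\frac{N-1-j}4\Big\},\qquad r_j=b_j+\zeta_j .$$
Then $r_j\ge1$, $|\xi_j|\le1/2$ and $r_2,r_{N-2}\le3/2$, so $r\in\mathcal M_N$. For large $N$ and $j\in I$, the last two terms of the minimum play no role in $b_j$ or $b_{j+1}$. Hence $R\le z_j\le4\sqrt N$ for $j\in I$, and $z_J\le2R$.

Fix $j\in I$. The density of $\xi_j$ is at most $4$. The density of $z_j$ at $z$ is at most $4\,\mathbb P(b_j+b_{j+1}\in[z+\frac12,z+1])$. We split this probability into two parts.

If $H\ge\max(V_j,V_{j+1})$, then $b_j+b_{j+1}=2R+|j+\frac12-J|/2$. This lies in the given interval for at most four values of $J$.

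Otherwise $b_j+b_{j+1}=H+\min(H,V_j,V_{j+1})$. For fixed $J$ this increases in $H$ with slope at least one, and it is at least $2\sqrt N-1/4$.

The density of $z_j$ is therefore at most $CN^{-1}+CN^{-1/2}\mathbf 1_{\{z\ge\sqrt N\}}$.

**Step 2: averaging the normalisation.** Take $h_j=(1-5|j-N/2|/N)_+$. Only constraints with index in $I$ vary in this direction, and $h_J+h_{J+1}\ge1/2$. Applying (1) to the constraint $z_J>0$ gives
$$\frac1{16R^2}\le|h|_r^2\le\sum_{j\in I}\Big(\frac{25}{N^2}\alpha_j(\xi_j)+4\beta_j(z_j)\Big).$$
Taking expectations with the density bounds of Step 1,
$$\frac c{R^2}\le\frac{\max_IA_j}N+\frac{W(R,\sqrt N)}N+\frac{W(\sqrt N,4\sqrt N)}{\sqrt N}. \tag{6}$$

It follows that, for a small universal $\epsilon>0$, one of the following holds:

1. $A_j\ge\epsilon R$ for some $j\in I$;
2. $W(\rho,4\rho)\ge\epsilon NR/\rho^3$ for some $\rho\in[R,\sqrt N]$.

Indeed, suppose both fail. Cover $[R,\sqrt N]$ by the intervals $[\rho,4\rho]$ with $\rho=4^nR\le\sqrt N$, and use $N=R^3$. The three terms on the right of (6) are then at most $\epsilon/R^2$, $2\epsilon/R^2$ and $\epsilon/R^2$. This contradicts (6) for small $\epsilon$.

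**Step 3: a slow function in case 1.** All probabilities now refer to $\pi$. Let
$$f=A_j^{-1}\int_{-1}^{\xi_j}\alpha_j\mathbf 1_{[-1/2,1/2]}.$$
It equals $0$ for $\xi_j<-1/2$ and $1$ for $\xi_j>1/2$. Lemma B.1(a) and (4) give $\operatorname{Var}_\pi f\ge c$ and $\mathcal E(f)\le C/A_j\le C/R$. This proves (5).

**Step 4: a slow function in case 2.** Write $W=W(\rho,4\rho)$ and let
$$f=\frac1W\sum_{j\in I}\int_{z_j}^\infty\beta_j\mathbf 1_{[\rho,4\rho]}.$$
Lemma B.1(a) and (4) give $\mathcal E(f)\le C\rho^2N^{-3/2}/W$.

Partition $I$ into at most $CN/\rho^2$ blocks $B$, each of at most $\rho^2/32$ consecutive integers. The weights $\omega_B=W^{-1}\sum_{j\in B}\int_\rho^{4\rho}\beta_j$ sum to one, and $f\ge\sum_B\omega_B\mathbf 1_{\{\max_Bz_j\le\rho\}}$. By Lemma B.1(c) and Cauchy–Schwarz,
$$\pi(f^2)\ge c\rho^3N^{-3/2}\sum_B\omega_B^2\ge c\rho^5N^{-5/2}.$$
By Lemma B.1(b), $\pi(f=0)\ge c$. Since $\pi(f)^2\le\pi(f\ne0)\,\pi(f^2)$, we get
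$$\operatorname{Var}_\pi f\ge c\rho^5N^{-5/2}\ge cN^{-5/6},\qquad\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}\le\frac{CN}{\rho^3W}\le\frac CR .$$
This proves (5). ∎

### C.2 Proof of Theorem 3.3

For $1\le i\le k$, let $w_i(u-y_i)$ be the second-derivative term for the constraint $u>y_i$. Write the term for $u<2$ as $w_0(u)$. Set $y_0=0$ and $W(s)=\sum_{i=0}^kw_i(s)$.

Let $0<s<u<1$ and $1\le i\le k$. Apply (1) in the direction of the $u$-axis at a point with $y_i=u-s$, and let the other coordinates $y_l$ decrease to zero. This gives
$$w_i(s)+W(u)\ge s^{-2}. \tag{7}$$

We claim that $W\ge k/(8a^2)$ on $(a,2a)$, either for $a=1/2$ or for $a=(8k)^{-1/2}$. If $W\ge k$ on $(1/2,1)$, the first value works. Otherwise (7) gives $w_i(s)\ge s^{-2}-k$ for all $s\le1/2$ and $1\le i\le k$. Hence $W(s)\ge k^2$ for $s<(2k)^{-1/2}$, and the second value works.

With this $a$, define
$$f=\frac1a\sum_{i=0}^k\int_0^{u-y_i}\frac{w_i}W\mathbf 1_{(a,2a)}\ \in[0,1].$$
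By (4),
$$|\nabla f|_*^2\le\frac8k\sum_{i=0}^k\Big(\frac{w_i}W\mathbf 1_{(a,2a)}\Big)(u-y_i).$$
Given $y$, the variable $u$ is uniform on $(\max_iy_i,2)$, an interval of length between $1$ and $2$. Therefore $\mathcal E(f)\le4a/k$.

The law of $y$ is at most twice the uniform law on the simplex. For large $k$ it follows that
$$\pi(\max_iy_i>a/2)\le2k(1-a/2)^k\le1/2 .$$
Now $f=0$ when $u<a$, and $f=1$ when $u>2a+\max_iy_i$. These events have probability at least $a/8$ and $3/16$ respectively. Thus $\operatorname{Var}_\pi f\ge ca\ge cd^{-1/2}$ and $\mathcal E(f)/\operatorname{Var}_\pi f\le C/d$. Lemma 2.1(a) completes the proof. ∎

## D Proof of Proposition 3.4

Let $s_0=1-\sum_ix_i$, with multiplicity $n_0=m-d$. For $i\ge1$ let $s_i=x_i$, with multiplicity $n_i=1$. Put $Q_{ij}=\langle\nabla s_i,\mathfrak g^{-1}\nabla s_j\rangle$.

We have $\mathfrak g=\operatorname{diag}(x_i^{-2})+n_0s_0^{-2}\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula, $\mathfrak g^{-1}\mathbf 1$ has positive entries, so $Q_{0j}\le0$ for $j\ge1$. Also $v:=Q_{00}/s_0^2\le1/n_0$.

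By symmetry of the third derivatives of $\phi$, the drift is
$$\tfrac12\operatorname{div}(\mathfrak g^{-1})=-\tfrac12\mathfrak g^{-1}\nabla\log\det\mathfrak g=\sum_jn_jQ_{jj}s_j^{-3}\,\mathfrak g^{-1}\nabla s_j .$$
Hence $\mathcal L\log s_0\le n_0v^2-v/2\le1/(2n_0)$. With $\tau=t/n_0\le2L-K\sqrt L$, Itô's formula gives
$$\log s_0(\mathbf X_t)\le\log s_0(\mathbf X_0)+\tau/2+M_t,$$
where $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_t\le\tau\le2L$.

Let $\mu$ be uniform on $\mathcal M^\eta\cap\{s_0\le2\eta/(d+1)\}$, a set of positive volume. The exponential martingale inequality gives $\mathbb P(M_t>K\sqrt L/4)\le e^{-K^2/64}$. Outside this event, $s_0(\mathbf X_t)\le2e^{-K/4}/(d+1)$. On the other hand, $\pi(s_0\le u)\le du$ for all $u\ge0$. This proves the total variation bound.

For the relaxation time, take $f=s_0^{-\gamma}$ with $0<\gamma<1/2$. Then $\mathcal E(f)\le\gamma^2\pi(f^2)/(2n_0)$. As $\gamma\uparrow1/2$, $\pi(f^2)\to\infty$ while $\pi(f)$ stays bounded. Therefore $t_{\rm rel}\ge8n_0$. ∎

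## E Proof of Theorem 3.5

### E.1 The spectral gap

We use the classical $L^2$ method of Bochner and Hörmander. Let $f\in C_c^\infty(\mathcal M)$ and $u=\mathfrak g^{-1}\nabla f$, with Jacobian matrix $Du$. Differentiating $\mathfrak gu=\nabla f$ shows that $\mathfrak g\,Du$ is symmetric. So $Du$ is self-adjoint for $|\cdot|_x$, and its operator norm is at most $(\operatorname{tr}(Du)^2)^{1/2}$. Two integrations by parts give $\pi(\operatorname{tr}(Du)^2)=\pi((\operatorname{div}u)^2)$.

The derivative of $\langle\nabla\phi,u\rangle$ along $u$ is $|u|_x^2+\langle\nabla\phi,Du\,u\rangle$. Integrating, and then using A1 and Cauchy–Schwarz,
$$\pi(|u|_x^2)=-\pi\big(\langle\nabla\phi,u\rangle\operatorname{div}u\big)-\pi\big(\langle\nabla\phi,Du\,u\rangle\big)\le2\sqrt\nu\,\|\operatorname{div}u\|_2\,\pi(|u|_x^2)^{1/2}.$$
Since $\operatorname{div}u=2\mathcal Lf$ and $\pi(|u|_x^2)=2\mathcal E(f)$, this reads $\mathcal E(f)\le8\nu\|\mathcal Lf\|_2^2$.

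By essential self-adjointness the inequality extends to the domain of $\mathcal L$. So the spectrum of $-\mathcal L$ avoids $(0,1/(8\nu))$. Its kernel consists of the constants, which proves (a).

### E.2 Three consequences of concavity

Add a constant to $\phi$ so that $G=\{\phi\le0\}$ has $\pi(G)=1/2$. By A1, the positive function $\sigma=e^{-\phi/\nu}$ is concave. Its tangent planes are non-negative on $\overline{\mathcal M}$, so
$$\langle\nabla\phi(x),y-x\rangle\le\nu\qquad(x\in\mathcal M,\ y\in\overline{\mathcal M}). \tag{8}$$

On the set $x+(1-\frac1{3d})(\mathcal M-x)$ we have $\sigma\ge\sigma(x)/(3d)$. This set has probability at least $2/3$, so it meets $G$. Therefore
$$-\phi(x)\le\nu\log(3d). \tag{9}$$

By the Brunn–Minkowski inequality, $u\mapsto\pi(\sigma>u)$ is log-concave. It equals $1$ at $0$ and $1/2$ at $1$, so it is at most $2^{-u}$ for $u\ge1$. With $w=\max(1,\sigma^2)$, we get
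$$\pi(w^2)\le1+\int_0^\infty4u^32^{-u}\,\mathrm du\le106. \tag{10}$$

### E.3 The contact argument

Fix $t=\nu\tau$ with $\tau>2L$. Let $f\in C_c^\infty(\mathcal M)$ take values in $[0,1]$, and put $f_s=P_sf-\pi(f)$. It suffices to bound $|f_t|$ on $\mathcal M^\eta$ uniformly in $f$. We have $|f_s|\le1$, and $\|f_s\|_2\le e^{-s/(8\nu)}$ by part (a). Set
$$\delta=\frac L\tau,\qquad\theta=\frac12-\delta,\qquad\kappa=\frac{1-\theta}{2\nu},\qquad a=\frac{\delta^2}{880},$$
and define
$$h_s(x)=\nu e^{\kappa s}|af_s(x)|^{1/\theta},\qquad U_s(y)=\max_{x\in\mathcal M}\{h_s(x)-\psi_y(x)\}.$$
The maximum is attained, because $h_s$ is bounded and $\psi_y\to\infty$ at the boundary. The function $U_s$ is finite and convex, hence continuous. Since $|\partial_sf_s|\le\|\mathcal Lf\|_\infty$, the map $s\mapsto U_s(y)$ is Lipschitz on $[0,t]$, uniformly in $y$.

We will show that $U_t<2\nu$ on a set of probability at least $1/4$. Consider
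$$\Phi(s)=\int_G\min\{(U_s(y)-\nu)_+,\nu\}\,\mathrm d\pi(y).$$
As $h_0\le\nu$, (2) gives $\Phi(0)=0$. By the chain rule for Lipschitz functions and Fubini's theorem,
$$\Phi(t)=\int_0^t\int_G\mathbf 1_{\{\nu<U_s(y)<2\nu\}}\,\partial_sU_s(y)\,\mathrm d\pi(y)\,\mathrm ds. \tag{11}$$

**Step 1: contact points.** Fix $s\in(0,t)$. On the open set $B_s=\{h_s>\nu\}$, the function $h_s$ is smooth. Define there
$$\Theta(x)=x-\mathfrak g(x)^{-1}\nabla h_s(x),\qquad J(x)=\det D\Theta(x).$$
Take $y\in G$ such that $\nu<U_s(y)<2\nu$ and $\partial_sU_s(y)$ exists. By Sard's theorem, after discarding a null set, we may assume that $y$ is not a critical value of $\Theta$.

Let $x$ attain the maximum defining $U_s(y)$. By (2), $h_s(x)\ge U_s(y)-\phi(y)>\nu$, so $x\in B_s$. The function $s'\mapsto U_{s'}(y)-h_{s'}(x)$ is minimal at $s'=s$, so $\partial_sU_s(y)=\partial_sh_s(x)$.

The gradient of $\psi_y-h_s$ is $\mathfrak g(\Theta-y)$. At its minimum $x$ we therefore have $\Theta(x)=y$, and $\mathfrak g(x)D\Theta(x)$ is symmetric and positive semidefinite. The eigenvalues $\lambda_i$ of $D\Theta(x)$ are thus real and non-negative. They are non-zero by the choice of $y$. Hence
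$$\mathcal Lh_s(x)=\tfrac12\sum_i(1-\lambda_i)\le-\tfrac12\log J(x). \tag{12}$$

**Step 2: the time derivative.** On $B_s$, the heat equation and the chain rule give
$$\partial_sh_s=\mathcal Lh_s+\kappa\Big(h_s-\frac{\nu|\nabla h_s|_*^2}{h_s}\Big).$$
At the contact point, let $b=\langle\nabla\phi(x),x-y\rangle$. By A1, $\nu|\nabla h_s|_*^2=\nu|x-y|_x^2\ge b^2$. Furthermore,
$$h_s-b^2/h_s\le2(h_s-b)=2\big(U_s(y)-\phi(x)\big).$$
We combine this with (12), $U_s(y)<2\nu$ and the inequality $\log u\le u/e$:
$$\partial_sU_s(y)\le-\tfrac12\log J(x)+2+\tfrac12\log w(x)\le\frac{e^3}2\,\frac{w(x)}{J(x)}. \tag{13}$$

**Step 3: the area formula.** Bound the right side of (13) by the sum of $e^3w/(2|J|)$ over all preimages of $y$ in $B_s$. The area formula and (10) then bound the inner integral in (11) by
$$\frac{e^3}2\int_{B_s}w\,\mathrm d\pi\le110\,\pi(B_s)^{1/2}.$$
By Chebyshev's inequality and $\theta(1-\theta)=\frac14-\delta^2$,
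$$\pi(B_s)^{1/2}\le ae^{\theta\kappa s}\|f_s\|_2\le ae^{-\delta^2s/(2\nu)}.$$
Integrating in $s$ gives $\Phi(t)\le220a\nu/\delta^2=\nu/4$. It follows that $G'=\{y\in G:U_t(y)<2\nu\}$ has probability at least $1/4$.

**Step 4: the pointwise bound.** Now let $x$ be any point of $\mathcal M^\eta$. Applying (8) to the point $\bar x+(x-\bar x)/(1-\eta)$ of $\overline{\mathcal M}$ gives $\langle\nabla\phi(x),x-\bar x\rangle\le\nu(1-\eta)/\eta$.

The affine function $y\mapsto\nu+\langle\nabla\phi(x),x-y\rangle$ is non-negative on $\mathcal M$ by (8), and its mean under $\pi$ is at most $\nu/\eta$. So it is at most $4\nu/\eta$ at some $y\in G'$. For this $y$, (9) and $\log(3d)\le1/\eta$ give
$$h_t(x)\le U_t(y)+\psi_y(x)\le\nu\big(1+4/\eta+\log(3d)\big)\le6\nu e^L .$$
By the definition of $h_t$,
$$|f_t(x)|\le\frac{6^\theta}a\exp\Big(\theta L-\frac{\theta(1-\theta)\tau}2\Big).$$
Since $L=\delta\tau$, the exponent equals $-\theta^2\tau/2=-(\tau-2L)^2/(8\tau)$. The prefactor is at most $880\sqrt6\,\delta^{-2}\le2200(\tau/L)^2$. This proves (b). ∎
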